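# Secondary Frequency Control through Loaded MTDC Grids: A Sharp Worst-Case Droop Threshold and Chaotic Attractors below It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreasson, Wiget, Dimarogonas, Johansson and Andersson proposed two secondary frequency controllers for AC areas coupled by a multi-terminal HVDC grid, and proved global stability for all gains under a linearized power–current relation. In this paper we study the exact relation, for resistive lines and single-machine areas. Equilibria are shown to be stable wherever the effective droop gain of each terminal exceeds 9/8 times the voltage-normalized losses of its lines. No smaller constant is valid for all gains, however narrow the voltage band. For any uniform primary gains, we construct grids and communication graphs on which the neighbor-based controller, with small secondary gains, approximates any prescribed smooth flow on a closed manifold. The flow runs on an attracting manifold which coexists with a stable operating point. Finally, among voltage characteristics common to all converters, only the logarithm guarantees that stable primary control remains stable under every such secondary layer.

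## I. Introduction

Multi-terminal HVDC (MTDC) grids are built to carry bulk power between regions. Their converters can also let asynchronous AC areas lend frequency control reserves to each other. Reserve sharing will therefore take place on loaded grids, whose terminal voltages differ and whose losses depend on the voltage level. Since the voltages stay within a few percent of their nominal value, these effects are usually left out of the stability analysis.

In [2], primary reserves are shared by decentralized droop control. In [1], a secondary layer is added, using either all-to-all or neighbor-to-neighbor communication. The closed loop is proved globally asymptotically stable for all gains, and the bound on its power sharing error can be made arbitrarily small by lowering the droop. The converter current is, however, computed at the nominal voltage. In [3], the analysis is extended to dynamic converter controllers and more detailed lines and areas. The same approximation is used, on the grounds that its relative error is below 5%. The hybrid AC/DC networks of [4] and [5] are also analyzed with linear DC power flows.

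Nonlinear results are available for related systems. In [6], a power consensus algorithm for DC microgrids is analyzed with the exact power flow, by means of an energy function with logarithmic terms. In [7], distributed averaging integral control with low gain is shown to stabilize a very general class of stable power systems. That result requires all buses to have the same steady-state frequency, which fails for areas coupled through an MTDC grid.

In this paper we determine how far the stability theorem of [1] extends when the exact power–current relation is restored and the model is otherwise unchanged.

- If the effective droop of each terminal exceeds 9/8 times its normalized line losses, then the equilibrium is stable for all secondary gains and communication graphs. Solutions whose voltages stay in a compact subset of this region converge (Theorem 1).
- For both secondary controllers, 9/8 is the smallest constant valid for all gains. The examples need a large ratio of converter gain to generator droop (Theorem 2).
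- A common voltage characteristic makes primary stability sufficient for secondary stability if and only if it is logarithmic (Theorem 3).
- For any uniform primary gains, there are grids and communication graphs on which the neighbor-based controller, with small secondary gains, has any number of stable limit cycles, or a chaotic attractor. This happens in an arbitrarily narrow voltage band, without disturbances, and while the operating point is locally stable. For large gain ratios it happens arbitrarily close to the threshold (Theorem 4).

Two of our methods have well-known precedents. Inferring instability from the determinant of a static gain is classical in process control [8]. Realizing prescribed vector fields on invariant manifolds is due to Poláčik [9], and we follow Vakulenko [10] in using fast variables as the hidden layer of an approximating network. The new step is to obtain the necessary nonlinear elements and nonsymmetric couplings from resistive lines, uniform gains and undirected communication.

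Section II collects notation and tools, and Section III states the model and the objective. Droop control is treated in Section IV and the secondary controllers in Section V. Section VI evaluates the results for the gains used in [1], and Section VII concludes.

## II. Preliminaries

We write $[x]$ for the diagonal matrix with diagonal $x$, $1_n$ for the vector of ones, and $e=(1,-1)^T$. Graphs are undirected with nonnegative weights. A *box* is a product of open intervals. An equilibrium is called *stable* if its Jacobian is Hurwitz, and *unstable* if the Jacobian has an eigenvalue with positive real part.

A matrix $A$ with nonpositive off-diagonal entries is an *M-matrix* if its leading principal minors are positive. This is equivalent to $-A$ being Hurwitz, and it implies that $A^{-1}$ has nonnegative entries [11].

Let $f$ be a smooth vector field on a closed connected manifold $\mathcal M$, and fix a $C^1$ norm for vector fields on $\mathcal M$.

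**Definition 1.** A vector field $X$ on an open subset of a Euclidean space *$\varepsilon$-realizes* $f$ if the following hold.

1. $X$ has a compact invariant $C^1$ manifold $\mathcal M'$ which is normally attracting, i.e., normally hyperbolic with no unstable normal direction.
2. There are $c>0$ and a smooth map $\pi$ from a neighborhood of $\mathcal M'$ to $\mathcal M$, restricting to a diffeomorphism $\mathcal M'\to\mathcal M$, such that $\|c\,\pi_*(X|_{\mathcal M'})-f\|_{C^1}<\varepsilon$.
3. $X$ has a stable equilibrium outside $\mathcal M'$.

The manifold $\mathcal M'$ then attracts an open set of initial states. The property is invariant under affine changes of coordinates and positive rescaling of time.

**Lemma 1.** *(a) If $X$ $\varepsilon$-realizes $f$, then so does every vector field sufficiently $C^1$-close to $X$.*

*(b) Consider a smooth system*
$$x'=X_1(x,v,\mu),\qquad \mu v'=X_2(x,v,\mu),$$
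*where $X_2(x,v_0(x),0)=0$ for a smooth $v_0$, and $\partial_vX_2$ is Hurwitz at these points. If the reduced field $X_1(x,v_0(x),0)$ $\varepsilon$-realizes $f$, then so does the full system for all small $\mu>0$.*

*In both cases the new manifold and equilibrium tend to the old ones, lifted by $v_0$ in case (b).*

*Proof.* Under a $C^1$-small perturbation, a closed normally attracting manifold persists as a $C^1$-close normally attracting manifold [12], [13, Theorem 4.1]. Stable equilibria also persist. Keeping $\pi$ and $c$ gives (a).

By [14, Theorem 9.1], over any compact set of values of $x$ the system in (b) has a locally invariant graph $v=v_\mu(x)$. It tends to $v_0$ in $C^2$ and is transversally contracting at a rate of order $1/\mu$. Part (a) applies to the flow on this graph. The rates of that flow stay bounded as $\mu\to0$. Hence, for small $\mu$, the manifold is normally attracting and the equilibrium is stable in the full space. ∎

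## III. Model and problem setup

We consider $n$ terminals, each attached to one AC area. Let $g_{ij}\ge0$ be the line conductances, $V_i>0$ the DC voltages and $\hat\omega_i$ the frequency deviations. The model is
$$C_i\dot V_i=-\sum_jg_{ij}(V_i-V_j)+\frac{P_i^{\rm inj}}{V_i},\tag{1}$$
$$m_i\dot{\hat\omega}_i=P_i^{\rm gen}+P_i^{\rm nom}+P_i^m-P_i^{\rm inj},\tag{2}$$
$$P_i^{\rm inj}=P_i^{\rm nom}+K_i^\omega\hat\omega_i+K_i^V\big(\phi(V_i^{\rm ref})-\phi(V_i)\big).\tag{3}$$
The capacitances $C_i$, the inertias $m_i$ and the gains are positive, and the disturbance $P^m$ is constant. The characteristic $\phi$ is smooth, with $\phi'>0$, on an open interval $\mathcal I\subset(0,\infty)$. In [1], $\phi(V)=V$, and the denominator $V_i$ in (1) is replaced by a constant.

Let $\beta_i=K_i^VK_i^I/K_i^\omega$, where $K_i^I>0$ is the integral gain. The three generation controllers of [1] are
$$P_i^{\rm gen}=-K_i^{\rm droop}\hat\omega_i,\tag{4}$$
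$$P_i^{\rm gen}=-K_i^{\rm droop}\hat\omega_i-\beta_i\eta_0,\qquad\dot\eta_0=\frac1n\sum_jK_j^I\hat\omega_j-\gamma\eta_0,\tag{5}$$
$$P_i^{\rm gen}=-K_i^{\rm droop}\hat\omega_i-\beta_i\eta_i,\qquad\dot\eta_i=K_i^I\hat\omega_i-\delta(\mathcal L_c\eta)_i.\tag{6}$$
Here $\gamma\ge0$, $\delta>0$, and $\mathcal L_c$ is the Laplacian of the communication graph. As in the stability analysis of [1], the all-to-all controller (5) is written in terms of the average $\eta_0$ of its integral states.

Define
$$u_i=\phi(V_i)-\phi(V_i^{\rm ref}),\qquad y_i=\frac{K_i^\omega}{K_i^V}\hat\omega_i,\qquad F_i(V)=V_i\sum_jg_{ij}(V_i-V_j).$$
Let $k_i=K_i^V$, $d_i=K_i^{\rm droop}K_i^V/K_i^\omega$, $M=[m_iK_i^V/K_i^\omega]$ and $E(u)=[C_iV_i/\phi'(V_i)]$. The closed loop becomes
$$\begin{aligned}E(u)\dot u&=P^{\rm nom}-F(V)+[k](y-u),\\ M\dot y&=P^m-[d]y-[k](y-u)-B\eta,\\ \dot\eta&=B^Ty-\Lambda\eta.\end{aligned}\tag{7}$$
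For (6), $B=[\beta]$ and $\Lambda=\delta\mathcal L_c$. For (5), $\eta=\sqrt n\,\eta_0$, $B$ is the column $\beta/\sqrt n$, and $\Lambda=\gamma$. For (4), $\eta$ is absent. Thus $B$ is injective and $\Lambda$ is positive semidefinite.

The *effective droop* and the *normalized losses* of terminal $i$ are
$$\kappa_i=\frac{d_ik_i}{d_i+k_i}=\frac{K_i^{\rm droop}K_i^V}{K_i^{\rm droop}+K_i^\omega},\qquad\ell_i(V)=\sum_j\frac{g_{ij}(V_i-V_j)^2}{(V_i+V_j)/2}.$$

**Objective 1.** For $\phi(V)=V$, find the least $\rho$ such that the conditions $\kappa_i>\rho\,\ell_i(V)$ guarantee a stable equilibrium for all grids, areas, gains and communication graphs. Describe the dynamics which are possible below this value.

**Remark 1.** In the power sharing bound of [1, Theorem 4], the term which depends on the lines is proportional to the effective droop. Objective 1 thus asks how far that bound can be lowered by tuning while a stability guarantee of the same generality is kept.

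Our examples satisfy the following assumption. The stability guarantees do not need it.

**Assumption 1.** The gains are uniform, with values $k^\omega,k^V,k^{\rm droop},k^I$. Furthermore $P^m=0$ and $P^{\rm nom}=F(V^{\rm ref})$.

Under Assumption 1 we treat $k,d,\kappa,\beta$ as scalars, and call the origin of (7) the *nominal equilibrium*.

## IV. Decentralized MTDC control

This section gives the properties of droop control which are needed later. Let $H(V)=F'(V)[\phi'(V_i)]^{-1}$ be the Jacobian of $F$ with respect to $u$. The line $(i,j)$ contributes $g_{ij}J_{ij}$ to rows and columns $i,j$ of $F'(V)$, where
$$J_{ij}=\begin{bmatrix}2V_i-V_j&-V_i\\-V_j&2V_j-V_i\end{bmatrix}.$$
With $v=(V_i+V_j)/2$ and $\Delta=V_i-V_j$, we have $\operatorname{tr}J_{ij}=2v$, $\det J_{ij}=-2\Delta^2$ and
$$x^TJ_{ij}x=v(x_i-x_j)^2+\tfrac32\Delta(x_i^2-x_j^2).\tag{8}$$
We call $V$ *droop-stable* if $H(V)+[\kappa]$ is an M-matrix. This condition is open in the voltages and the conductances.

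**Lemma 2.** *For any inertias and capacitances, an equilibrium under (4) is stable if and only if its voltage is droop-stable.*

*Proof.* The Jacobian is $-\operatorname{diag}(E,M)^{-1}A_0$, where
$$A_0=\begin{bmatrix}H+[k]&-[k]\\-[k]&[d+k]\end{bmatrix}$$
has nonpositive off-diagonal entries. The Schur complement of $[d+k]$ is $H+[\kappa]$. Ordering $y$ before $u$ and computing the leading principal minors gives the claim. ∎

Now let Assumption 1 hold with a droop-stable $V^{\rm ref}=V^\circ$, and add a constant $z\in\mathbb R^n$ to the generated powers. With $\theta=k/(d+k)$, the equilibrium under (4) satisfies
$$F(V)-F(V^\circ)+\kappa u=\theta z,\qquad y=\frac z{d+k}+\theta u.$$
For small $z$, the implicit function theorem gives a stable equilibrium with $y=Y(z)$, which is smooth in $z$ and in the conductances. Its sensitivity is
$$Y'(0)=\frac{\theta^2}\kappa\left(\frac{k^{\rm droop}}{k^\omega}I+\Big(I+\frac H\kappa\Big)^{-1}\right).\tag{9}$$
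This matrix has nonnegative entries and a positive diagonal. It is the lower right block of $A_0^{-1}$.

If $\phi(V)=V$, then $F(V^\circ+u)-F(V^\circ)=Hu+F(u)$, since $F$ is a quadratic form. Writing $R=(H+\kappa I)^{-1}$, we obtain
$$Y(z)=Y'(0)z-\theta^3RF(Rz)+O(|z|^3).\tag{10}$$

## V. Distributed secondary frequency control

### A. Stability analysis

We first adapt the Lyapunov argument of [1] to the exact model.

**Lemma 3.** *Let $\mathcal U\subset\mathcal I^n$ be convex in the coordinates $u$, and suppose that $H+H^T+2[\kappa]$ is positive definite on $\mathcal U$. Then (7) has at most one equilibrium with $V\in\mathcal U$, and any such equilibrium is stable. Every solution whose voltages stay in a compact subset of $\mathcal U$ converges to an equilibrium.*

*Proof.* Write (7) as $\operatorname{diag}(E,M,I)\dot\xi=-T(\xi)$, with $\xi=(u,y,\eta)$. For an increment $\bar\xi$, the Jacobian $T'$ satisfies
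$$\bar\xi^TT'\bar\xi=\bar u^T(H+[\kappa])\bar u+\sum_i(d_i+k_i)\Big(\bar y_i-\frac{k_i\bar u_i}{d_i+k_i}\Big)^2+\bar\eta^T\Lambda\bar\eta.\tag{11}$$
The first two terms together are positive definite in $(\bar u,\bar y)$. An eigenvector of the linearization whose eigenvalue has nonnegative real part must therefore have $\bar u=\bar y=0$. Then $B\bar\eta=0$, so the vector vanishes. This proves stability.

Let $\Omega$ be a compact convex set of states with voltages in $\mathcal U$. Integrating (11) along segments gives $c>0$ such that, for $\xi,\xi^0\in\Omega$,
$$(\xi-\xi^0)^T\big(T(\xi)-T(\xi^0)\big)\ge c\big(|u-u^0|^2+|y-y^0|^2\big).\tag{12}$$
Two equilibria thus have the same $u$ and $y$. Since $B$ is injective, they coincide.

Consider a solution as in the statement. The $(y,\eta)$-subsystem is linear with a bounded input, and it is Hurwitz by the eigenvector argument above. The solution therefore lies in some set $\Omega$ of the above kind. Brouwer's theorem, applied to $\xi\mapsto\operatorname{proj}_\Omega(\xi-T(\xi))$, gives $\xi^0\in\Omega$ with $(\xi-\xi^0)^TT(\xi^0)\ge0$ for all $\xi\in\Omega$. Define
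$$W=\sum_i\int_{u_i^0}^{u_i}E_{ii}(s)(s-u_i^0)\,ds+\tfrac12(y-y^0)^TM(y-y^0)+\tfrac12|\eta-\eta^0|^2.$$
By (12), on $\Omega$,
$$\dot W=-(\xi-\xi^0)^TT(\xi)\le-c\big(|u-u^0|^2+|y-y^0|^2\big).$$
By LaSalle's principle, $u=u^0$ and $y=y^0$ on the limit set of the solution. The second equation of (7) then determines $\eta$, so the limit set is a single point. ∎

**Theorem 1.** *Let $\phi(V)=V$ and*
$$\mathcal D=\{V\in(0,\infty)^n:\ \kappa_i>\tfrac98\ell_i(V)\text{ for all }i\}.$$
*For each of the controllers (4)–(6), and for arbitrary gains, communication graph and $P^m$, there is at most one equilibrium with $V\in\mathcal D$, and any such equilibrium is stable. Every solution whose voltages stay in a compact subset of $\mathcal D$ converges to an equilibrium.*

*Proof.* Each $\ell_i$ is a sum of quadratic-over-linear functions, so $\mathcal D$ is convex. Completing the square in (8) gives
$$x^TJ_{ij}x\ge-\frac{9\Delta^2}{16v}(x_i+x_j)^2\ge-\frac{9\Delta^2}{8v}(x_i^2+x_j^2).$$
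Summing over the lines yields $x^THx\ge-\frac98\sum_i\ell_i(V)x_i^2$. Lemma 3 thus applies to $\mathcal D$. ∎

### B. Equilibrium analysis

The counterexamples rest on a property of the static response $Y$. Assumption 1 is in force in all constructions below.

A *cell* consists of a grid, not necessarily connected, a droop-stable voltage $V^\circ$, and a partition of the terminals into two nonempty groups of different sizes. Let $Q\in\{0,1\}^{n\times2}$ be the indicator matrix of the groups, and let
$$G=Q^TY'(0)Q.$$
The cell is *reversing* if $\det G<0$. In such a cell, raising the generation in group 1 and lowering it in group 2, in a suitable proportion, lowers the mean frequency of group 1 and raises that of group 2.

We call $\phi$ *logarithmic* if $V\phi'(V)$ is constant on $\mathcal I$.

**Lemma 4.** *(a) If $\phi$ is not logarithmic, then for any uniform gains there is a reversing cell with $V^\circ\in\mathcal I^n$.*

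*(b) Let $\phi(V)=V$, $\rho<9/8$ and $0<\varepsilon<1$. If $k^\omega/k^{\rm droop}$ exceeds a bound depending only on $\rho$ and $\varepsilon$, then there is a reversing cell with $|V_i^\circ-1|<\varepsilon$ and $\kappa>\rho\,\ell_i(V^\circ)$ for all $i$.*

*Proof.* Both cells have two components. The first is a single line of conductance $g$, from a terminal of group 1 at voltage $V_1$ to a terminal of group 2 at voltage $V_2$. Its block of $H$ is $gH_0$, where $H_0=J_{12}[\phi'(V_1),\phi'(V_2)]^{-1}$.

(a) Choose $V_1,V_2$ with $V_1\phi'(V_1)\ne V_2\phi'(V_2)$. Then $H_0$ is nonsymmetric and $\det H_0<0$. By the Perron–Frobenius theorem, its negative eigenvalue $-\lambda$ has positive right and left eigenvectors $a$ and $\tilde a$, which we normalize by $\tilde a^Ta=1$. They are not parallel, since otherwise the invertible matrix $H_0-H_0^T$ would annihilate $a$. Choose positive integers $p\ne q$ with $p/q$ strictly between $a_1/a_2$ and $\tilde a_1/\tilde a_2$. Put $w=(p,q)^T$ and $h=p+q$.

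The second component consists of $h$ copies of the line. Of these, $p$ lie entirely in group 1 and $q$ entirely in group 2. Any two of its terminals with equal voltage are also joined by a line of conductance $g$. Its block of $H$ is irreducible, and has the positive right and left eigenvectors $a\otimes1_h$ and $\tilde a\otimes1_h$, with eigenvalue $-g\lambda$.

In both blocks, $-g\lambda$ is thus simple and has the least real part. Hence $V^\circ$ is droop-stable for $g<\kappa/\lambda$. As $g\uparrow\kappa/\lambda$, the matrix $(\kappa-g\lambda)(H+\kappa I)^{-1}$ tends to the corresponding spectral projection. By (9),
$$\theta^{-2}(\kappa-g\lambda)G\to a\tilde a^T+\alpha ww^T,\qquad\alpha=\frac{(a_1+a_2)(\tilde a_1+\tilde a_2)}h.$$
The limit has determinant $\alpha(a_1q-a_2p)(\tilde a_1q-\tilde a_2p)<0$. The cell is therefore reversing for $g$ close to $\kappa/\lambda$.

(b) Choose $\rho'$ and an odd integer $h=2p+1\geq 3$ such that
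$$\max(1,\rho)<\rho'<\frac98\Big(\frac h{h+1}\Big)^2,\qquad\frac2{3h}<\varepsilon.$$
Let $\Delta=4/(3h)$, $V_{1,2}=1\pm\Delta/2$ and $g=\kappa x$, where $x=1/(\rho'\Delta^2)$. Then $\kappa=\rho'\ell_1=\rho'\ell_2$ and $x>(h+1)^2/2$. The matrix $S=I+xH_0$ is an M-matrix, since $S_{11}>0$ and $\det S=1+2x(1-1/\rho')>0$. For $w=(p,p+1)^T$, equation (8) gives $w^TH_0w=1-\frac32\Delta h=-1$. Thus
$$w^TSw=\frac{h^2+1}2-x<-h.\tag{13}$$

The second component is a complete graph on $h$ terminals at voltage 1, with conductances $\kappa x'$. It has no losses and is droop-stable. Put $p$ of its terminals in group 1 and $p+1$ in group 2. As $x'\to\infty$ and $k^{\rm droop}/k^\omega\to0$, equation (9) gives
$$\kappa\theta^{-2}G\to S^{-1}+\frac{ww^T}h.$$
The limit has determinant $(h+w^TSw)/(h\det S)$, which is negative by (13). The left side depends only on $\rho'$, $h$, $x'$ and $k^{\rm droop}/k^\omega$. This gives the stated bound on the gain ratio. ∎

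**Lemma 5.** *Consider a reversing cell with $V^{\rm ref}=V^\circ$, and any $k^I,\delta>0$. One can connect the grid by arbitrarily weak lines, and choose a connected communication graph, so that for all inertias and capacitances the nominal equilibrium is stable under (4) and unstable under (6).*

*Proof.* By the Schur complement formula,
$$\det T'=\det A_0\,\det\big(\delta\mathcal L_c+\beta^2Y'(0)\big),\qquad\det A_0>0.$$
Join all pairs within each group by links of weight $c$. The kernel of $\mathcal L_c$ is then the range of $Q$. The last determinant is a polynomial in $c$, whose leading term is a positive multiple of $c^{n-2}\det G$. Thus $\det T'<0$ for large $c$.

This inequality and droop-stability persist when both graphs are connected by sufficiently weak edges. The polynomial $\det(s\operatorname{diag}(E,M,I)+T')$ is then negative at $s=0$ and positive for large $s$, so it has a positive root. ∎

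**Theorem 2.** *Let $\phi(V)=V$, $\rho<9/8$ and $0<\varepsilon<1$. Let Assumption 1 hold, with $k^\omega/k^{\rm droop}$ above a bound depending only on $\rho$ and $\varepsilon$. In each of the following cases there are a connected grid and a droop-stable $V^{\rm ref}\in(1-\varepsilon,1+\varepsilon)^n$, with $\kappa>\rho\,\ell_i(V^{\rm ref})$ for all $i$, such that the nominal equilibrium is unstable:*

1. *under (6), for any $k^I,\delta>0$, a suitable connected communication graph, and all inertias and capacitances;*
2. *under (5), for $n=2$, suitable inertias, large $k^I$, and small capacitances and $\gamma$.*

*Consequently, the answer to Objective 1 is $\rho=9/8$ for both secondary controllers.*

*Proof.* The first case follows from Lemmas 4(b) and 5.

For the second, keep only the loaded line of Lemma 4(b), and let $Z=Y'(0)^{-1}$. By (9), $\theta^2Z/\kappa\to S$ as $k^{\rm droop}/k^\omega\to0$. By (13), we may thus assume $w^TZw<0$. Choose $M=[w]^{-1}$, and put $A=[w]Z$ and $b=\beta^2/2$.

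For $C_i=\gamma=0$, the polynomial $\det(s\operatorname{diag}(E,M,1)+T')$ equals the positive number $\det(H+kI)\det M$ times
$$s^3+(\operatorname{tr}A)s^2+(\det A+bh)s+b(h\operatorname{tr}A-w^TZw).$$
If a real cubic $s^3+a_2s^2+a_1s+a_0$ has no root with positive real part, then $a_2a_1-a_0\ge0$. Here
$$a_2a_1-a_0=\operatorname{tr}A\det A+b\,w^TZw,$$
which is negative for large $k^I$. By Rouché's theorem, the resulting unstable root persists for small $C_i>0$ and $\gamma\ge0$. ∎

The reversal is caused by the asymmetry of $H$, and only one characteristic removes it.

**Theorem 3.** *Let all converters use the same characteristic $\phi$.*

*(a) Suppose that $\phi$ is logarithmic. Then for arbitrary gains, communication graph and $P^m$, every equilibrium under (5) or (6) with a droop-stable voltage is stable. Every solution whose voltages stay in a compact subset of a box of droop-stable voltages converges to an equilibrium.*

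*(b) Suppose that $\phi$ is not logarithmic. Then for any uniform gains and any $\delta>0$ there are a connected grid, a connected communication graph and $V^{\rm ref}\in\mathcal I^n$ such that, for all inertias and capacitances, the nominal equilibrium is stable under (4) and unstable under (6).*

*Proof.* If $\phi'(V)=c/V$, then $H_{ij}=-g_{ij}V_iV_j/c$ for $i\ne j$, so $H$ is symmetric. A symmetric M-matrix is positive definite, and a box of voltages is also a box in the coordinates $u$. Lemma 3 gives (a). Lemmas 4(a) and 5 give (b). ∎

### C. Attractor analysis

We now return to $\phi(V)=V$, and show that stability of the operating point does not exclude complicated attractors nearby. Two further lemmas are needed. The first concerns a simple class of quadratic systems.

**Lemma 6.** *For every $f$ and $\varepsilon>0$ there are $N$ and real numbers $A_{ij}$, $i\ne j$, with the following property. For any diagonal entries $A_{ii}$ and any $\sigma\ne0$, there is $b\in\mathbb R^N$ such that the system*
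$$x_i'=\sigma x_i^2+\sum_{j=1}^NA_{ij}x_j+b_i,\qquad i=1,\dots,N,\tag{14}$$
*$\varepsilon$-realizes $f$.*

*Proof.* Embed $\mathcal M$ in the open unit ball of a Euclidean space, and let $\pi$ be the nearest-point projection onto $\mathcal M$. Choose a smooth field which equals $f(\pi(\xi))-c(\xi-\pi(\xi))$ near $\mathcal M$ and has a stable equilibrium elsewhere in the ball. For large $c$, it $\varepsilon$-realizes $f$.

The functions $\sqrt{1+a^T\xi}$ with $|a|<1$ span a dense subspace of $C^1$ on the closed ball. Indeed, no Taylor coefficient of $\sqrt{1+t}$ vanishes. Differentiating $\sqrt{1+ta^T\xi}$ at $t=0$ thus shows that the closed span contains all powers $(a^T\xi)^j$, and hence all polynomials. By Lemma 1(a), some field with components $\sum_j\alpha_{ij}\sqrt{1+a_j^T\xi}$ $\varepsilon$-realizes $f$.

By Lemma 1(b), the same holds for
$$\xi_i'=\sum_j\alpha_{ij}v_j-\mu\xi_i^2,\qquad\mu v_j'=1+a_j^T\xi-v_j^2$$
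when $\mu$ is small. In the variables $x=(\mu\xi,v/\mu)$, this is (14) with $\sigma=-1$. A common rescaling of the $x_i$ gives any $\sigma\ne0$, and a translation then gives any diagonal. Neither operation changes the off-diagonal entries. ∎

Each variable of (14) will be represented by one reversing cell. For such a cell, define
$$c_0=-\frac{\det G}{1_2^TG1_2}>0,\qquad G_0=G+c_0ee^T.$$
Then $\det G_0=\det G+c_01_2^TG1_2=0$. The vectors $\chi=G^T1_2$ and $\tilde\chi=G1_2$ are positive, and they are also the column and row sums of $G_0$. Hence $G_0=\tilde\chi\chi^T/(1_2^TG1_2)$, with right and left null vectors
$$r=(\chi_2,-\chi_1)^T,\qquad\tilde r=(\tilde\chi_2,-\tilde\chi_1)^T.$$
Since $\chi$ and $\tilde\chi$ have the same sum, $r$ and $\tilde r$ are parallel only if $G_{12}=G_{21}$. Finally, let
$$\sigma=\theta^3\tilde r^TQ^TRF(RQr).$$

**Lemma 7.** *By an arbitrarily small change of its conductances, a reversing cell can be made connected, with $G_{12}\ne G_{21}$ and $\sigma\ne0$.*

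*Proof.* Fix $V^\circ$, $Q$ and the gains. Then $G_{12}-G_{21}$ and $\sigma$ are rational functions of $(g_{ij})_{i<j}$, regular wherever $H+\kappa I$ is invertible. Being a reversing cell is an open condition, and positive conductances are dense among nonnegative ones. It thus suffices to show that neither function vanishes identically.

If all voltages were equal, $G$ would be positive definite. We may therefore assume that terminals 1 and 2 lie in groups 1 and 2, respectively, and that $V_1^\circ\ne V_2^\circ$. Set $g_{12}=g$ and all other conductances to zero. At $g=0$ we have $R=I/\kappa$ and $r=\tilde r=(n_2,-n_1)^T/d$, where $n_1\ne n_2$ are the group sizes. Since $\theta/\kappa=1/d$, expansion in $g$ gives
$$G_{12}-G_{21}=\frac{V_1^\circ-V_2^\circ}{d^2}\,g+O(g^2),\qquad\sigma=\frac{(n_1+n_2)^2(n_2-n_1)}{d^6}\,g+O(g^2).$$
Both first-order terms are nonzero. ∎

**Theorem 4.** *Let $\phi(V)=V$, let $f$ be a smooth vector field on a closed connected manifold, and let $0<\varepsilon<1$. Let Assumption 1 hold with arbitrary $k^\omega,k^V,k^{\rm droop}>0$. There are a connected grid, a connected communication graph, a box $\mathcal B\subset(1-\varepsilon,1+\varepsilon)^n$ of droop-stable voltages, and $V^{\rm ref}\in\mathcal B$ with the following properties. For any inertias, capacitances and $\gamma\ge0$, and all sufficiently small $k^I>0$, with $\delta=\beta^2$:*

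1. *the nominal equilibrium is stable under each of (4), (5) and (6);*
2. *the closed loop under (6) $\varepsilon$-realizes $f$, on a manifold whose voltages lie in $\mathcal B$ and which does not contain the nominal equilibrium.*

*If $\rho<9/8$ and $k^\omega/k^{\rm droop}$ exceeds a bound depending only on $\rho$ and $\varepsilon$, one can also arrange that $\kappa>\rho\,\ell_i(V)$ for all $i$ and all $V\in\mathcal B$.*

*Proof.* Take a reversing cell from Lemma 4(a) with $\mathcal I=(1-\varepsilon,1+\varepsilon)$, or from Lemma 4(b) for the last claim. Perturb it as in Lemma 7, preserving all strict inequalities. Since $\tilde r^TQ^TQr>0$, we may rescale $\tilde r$, and with it $\sigma$, so that $\tilde r^TQ^TQr=1$.

Let $N$ and $A_{ij}$ be given by Lemma 6, and form a grid from $N$ disjoint copies of the cell. Fix a box $\mathcal B$ around its voltage $V^\circ$, so small that the conditions required of $\mathcal B$ hold on its closure. Fix also a neighborhood of $z=0$ on which $Y$ is defined, with voltages in $\mathcal B$, for all nearby conductances. We now build the closed loop in four steps, fixing each small parameter before the next is introduced.

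*Step 1: links between groups.* Give each group one variable, and let $\zeta^i\in\mathbb R^2$ hold the variables of copy $i$. Consider
$$Q^TQ\,\frac{d\zeta^i}{d\tau}=-Q^TY(Q\zeta^i)-c_0ee^T\zeta^i-\mu(\mathcal L_1\zeta)^i+\mu^2b^i.\tag{15}$$
Here $Y$ is the response of one cell, $b^i\in\mathbb R^2$, and $\mathcal L_1$ is a Laplacian on the $2N$ groups. The term with $c_0$ is a link between the two groups of a copy.

The matrix $(Q^TQ)^{-1}G_0$ has rank one and positive trace $\lambda_+$. Let $r_+$ be an eigenvector for $\lambda_+$, so that $\tilde r^TQ^TQr_+=0$. Substitute $\zeta^i=\mu(x_ir+v_ir_+)$ and use $\mu\tau$ as time. By (10), we obtain a system of the form in Lemma 1(b), with fast equations $\mu v_i'=-\lambda_+v_i+O(\mu)$. Multiplying (15) by $\tilde r^T$ shows that the reduced system is
$$x_i'=\sigma x_i^2-\tilde r^T\big(\mathcal L_1(x\otimes r)\big)^i+\tilde r^Tb^i.\tag{16}$$

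Fix two copies $i<j$. A link of unit weight between group $p$ of copy $i$ and group $q$ of copy $j$ adds $(\tilde r_pr_q,\tilde r_qr_p)$ to the pair of coefficients $(A_{ij},A_{ji})$ in (16). The choices $(p,q)=(1,1),(1,2),(2,1)$ give
$$\tilde r_1r_1(1,1),\qquad(\tilde r_1r_2,\tilde r_2r_1),\qquad(\tilde r_2r_1,\tilde r_1r_2).$$
Here $\tilde r_1r_1>0$, while $\tilde r_1r_2$ and $\tilde r_2r_1$ are negative and unequal. The three vectors thus span $\mathbb R^2$, and a combination of them with positive weights is zero. Every vector of $\mathbb R^2$ is therefore a combination of them with positive weights.

We can hence choose $\mathcal L_1$ so that (16) has the off-diagonal entries of Lemma 6. We then choose the $b^i$ as that lemma requires for the resulting diagonal. By Lemma 1(b), system (15) $\varepsilon$-realizes $f$ for small $\mu$. Its manifold and equilibrium lie within $O(\mu)$ of the origin, and we take $\mu$ so small that they lie in the neighborhood fixed above.

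*Step 2: links within groups.* From now on, $Y$ denotes the response of the whole grid, and $\hat Q$ the indicator matrix of all $2N$ groups. Implement each link of (15) between one terminal of each of its two groups, and let $\mathcal L_{\rm out}$ be the resulting Laplacian. Let $\mathcal L_{\rm in}$ be the Laplacian of a graph whose components are the groups. Choose $b$ with $\hat Q^Tb=\mu^2(b^1,\dots,b^N)$, and consider
$$\frac{dz}{d\tau}=b-Y(z)-\mathcal L_cz,\qquad\mathcal L_c=\mathcal L_{\rm out}+\nu^{-1}\mathcal L_{\rm in}.\tag{17}$$
The graph of $\mathcal L_c$ is connected. Write $z=\hat Q\zeta+v$ with $\hat Q^Tv=0$. The fast equation is $\nu\,dv/d\tau=-\mathcal L_{\rm in}v+O(\nu)$, and $\mathcal L_{\rm in}$ is positive definite on the kernel of $\hat Q^T$. The reduced system is (15). Thus (17) $\varepsilon$-realizes $f$ for small $\nu$.

Next join the copies by weak lines, so that the grid becomes connected. This changes $Y$ by a $C^1$-small amount, so Lemma 1(a) applies. Let $z^*$ be the resulting stable equilibrium of (17).

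*Step 3: the physical states.* With $u=V-V^\circ$, consider
$$\begin{aligned}[C_iV_i]\dot V&=F(V^\circ)-F(V)+k(y-u),\\ M\dot y&=z-d\,y-k(y-u),\\ \dot z&=\beta^2(b-y-\mathcal L_cz).\end{aligned}\tag{18}$$
In the time $\tau=\beta^2t$, the variables $(V,y)$ are fast. Their Jacobian is Hurwitz by Lemma 2, and the reduced system is (17). Hence (18) $\varepsilon$-realizes $f$ for all small $k^I$, with voltages in $\mathcal B$. Its stable equilibrium $(V^*,y^*,z^*)$ does not depend on $k^I$, the inertias or the capacitances.

*Step 4: removing the constant $b$.* Put $V^{\rm ref}=V^*$ and $P^{\rm nom}=F(V^*)$, and use $y-y^*$ and $\eta=-(z-z^*)/\beta$ as variables. Subtracting the equilibrium equations turns (18) into (7) with controller (6), $\delta=\beta^2$ and $P^m=0$. The stable equilibrium becomes the nominal one. This proves all claims about (6).

Stability under (4) follows from Lemma 2. Under (5) with $\gamma>0$, it follows by continuity from the case $k^I=0$. Under (5) with $\gamma=0$, the one eigenvalue which tends to zero with $k^I$ is $-\beta^21_n^TY'(0)1_n/n+o(\beta^2)$, where $Y$ is now taken at $V^*$. It is negative by (9). ∎

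**Corollary 1.** *In the setting of Theorem 4, the closed loop under (6) can have at least any prescribed number of stable limit cycles. It can also have an attractor on which the flow is orbitally equivalent to the geodesic flow of a closed hyperbolic surface, and is thus chaotic.*

*Proof.* For the first claim, take the flow $\dot x_1=1$, $\dot x_2=\sin jx_2$ on the torus. Its $j$ stable cycles are hyperbolic, and so persist under $C^1$-small perturbations. For the second, take the geodesic flow, which is structurally stable [15]. Apply Theorem 4 with a sufficiently small $\varepsilon$. ∎

**Remark 2.** These motions are visible in the DC voltages. If $V$ converges along a bounded solution, then the first two equations of (7) determine $y$ and $\eta$ on its limit set, so the whole solution converges.

**Remark 3.** The converter controller of [3] adds a term $\mathcal L_\psi\psi$ to (3), where $\mathcal L_\psi$ is proportional to the grid Laplacian and $\dot\psi=y-\gamma_\psi\psi$. The linearized model is proved stable there for large $\gamma_\psi$. For large $\gamma_\psi$, however, $\psi$ is a fast variable, and the reduced system is (7). By Lemma 1(b), the attractors of Theorem 4 then occur for that controller as well.

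## VI. Numerical examples

We evaluate the results for the gains of [1], namely $k^\omega=9000$, $k^V=110$ and $k^{\rm droop}=8$. These give $\kappa=880/9008\approx0.0977$.

In the six-terminal test grid of [1], the total conductance at each terminal is below $66.02$ p.u. If all voltages are at least $0.95$ p.u. and no line has a voltage drop above $0.035$ p.u., then $\frac98\ell_i<0.096<\kappa$. For the model (1)–(3), Theorem 1 covers all these voltages.

The same gains admit a reversing cell with 28 terminals and identical lines. In Lemma 4(a), take $V_{1,2}=1\pm0.05$, $(p,q)=(6,7)$ and $g=100\kappa$. The line resistance is then about $0.102$ p.u., which lies within the range of the test grid. Let
$$S=I+100H_0=\begin{bmatrix}116&-105\\-95&86\end{bmatrix},\qquad S_1=S+1300\,[V_1,V_2].$$
Since $\det S=1$, the cell is droop-stable, although $g$ is within 0.5% of its limiting value. Splitting the second component into vectors which are constant across the 13 copies and vectors which sum to zero across them, we obtain
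$$\kappa\theta^{-2}G=\frac1{1125}\begin{bmatrix}13&0\\0&15\end{bmatrix}+S^{-1}+\frac{1_2^TS^{-1}1_2}{13}\,ww^T+\frac{42\cdot1_2^TS_1^{-1}1_2}{13}\,ee^T.$$
Here $1_2^TS^{-1}1_2=402$ and $1_2^TS_1^{-1}1_2=3002/1946426$. The determinant is approximately $-245$. This cell can thus be used in Lemma 5 and in the construction of Theorem 4.

## VII. Discussion and Conclusions

We have examined the secondary frequency controllers of [1] under the exact power–current relation. Their stability for all secondary gains and communication graphs holds where the effective droop exceeds 9/8 times the normalized losses, and no smaller constant works for all gains. Below this threshold, the neighbor-based controller can approximate any smooth flow on a closed manifold, even with a narrow voltage band, slow integrators and a stable operating point. A logarithmic voltage characteristic excludes this behavior in every box of droop-stable voltages. It is the only common characteristic for which stable primary control always gives stable secondary control.

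The examples are worst cases. The grids of Theorem 4 depend on the prescribed flow and contain weak lines. Their communication weights are widely spread, and their attractors may be small. The constant 9/8 is sharp over all gain ratios, and we have not determined the best constant for a fixed ratio. It also remains open whether such attractors can occur when the communication weights are proportional to the line conductances.
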